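# Optimal forcing frequency for nonlinear soft robotic crawlers beyond the describing function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A describing-function argument of Shen, Leonard, Bamieh and Arbelaiz predicts that a sinusoidally driven two-segment crawler with anisotropic dry friction is fastest at its natural frequency. We study this question for the exact dynamics, sticking included. Let $F_0$ be the force amplitude at which the predicted speed becomes positive. For $F>F_0$ and every damping ratio $\zeta>0$, we bound the error in the predicted maximal speed explicitly. When friction is also small compared with the predicted oscillation, we prove that the optimal frequency is unique and compute its offset from resonance. For fixed friction and fixed $F>F_0$, it lies below resonance by an explicit multiple of $\zeta^2$ to leading order as $\zeta\to0$. For weak, strongly anisotropic friction it lies above resonance. The condition $F>F_0$ cannot be relaxed to $F\ge F_0$: at $F=F_0$ the best speed grows like $\zeta^{-1/3}$ as $\zeta\to0$, while the resonant speed stays bounded. Finally, we treat lightly damped uniform chains of any fixed length, with forward friction below half the backward friction and forcing above an explicit threshold. We identify the optimal mode and the maximal speed up to a bounded error.

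## I. Introduction

An elastic body that moves rhythmically can store energy in one part of its cycle and release it in another. This suggests driving a soft robot at a natural frequency of its body. Shen, Leonard, Bamieh and Arbelaiz [1, Prop. III.1] derived such a *matching condition* for a two-segment crawler, with a formula for the maximal speed. Their proposition concerns the describing-function approximation, which discards every harmonic above the first. It gives no bound on the speed of the crawler itself, whose friction force is discontinuous and whose segments may stick to the ground.

Related near-resonant speed formulas were obtained by first-order averaging, under weak friction and weak excitation, for two masses [2], [3] and for three [4]. Resonance has also been studied for a crawler under spiking feedback [5]. Rigorous work on the long-time motion of crawlers covers prescribed shape [6], quasistatic motion [7], and elastic chains with inertia and strongly monotone friction [8]. It addresses convergence to a gait rather than the best frequency. General error estimates for describing functions go back to [9]. We know of no earlier result that optimizes the exact speed of the model in [1] over all forcing frequencies.

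This paper makes four contributions.

1. Whenever the speed predicted in [1] is positive, we give an explicit two-sided bound on the *exact* maximal speed, with no small parameter. If the predicted speed exceeds an explicit multiple of the forward friction, we also confine every optimal frequency to an explicit interval (Theorem III.2).
2. When, in addition, friction is small compared with the predicted oscillation, we prove that the global optimum is *unique* and compute its offset from resonance (Theorem IV.2). The offset can have either sign, so exact matching is false in general.
3. We show that resonance can attain an *arbitrarily small fraction* of the best speed. This happens at the critical force as the damping vanishes, and near the onset of motion at any fixed damping (Theorem V.1).
4. For light damping, anisotropy ratio below $1/2$ and forcing above an explicit threshold, we extend the matching law to uniform chains of $N$ segments (Theorem VI.1).

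§II presents the model. §III proves the error bounds, and §IV locates the exact optimum. §V treats the failure of matching, §VI treats longer crawlers, and §VII concludes. Three technical arguments are given in the Appendix.

## II. The crawler and its steady gait

### A. Dimensionless dynamics

We use the dimensionless model of [1], with natural frequency $1$ and strain $s=x_1-x_2$:

$$
x_1''=g_1+n,\qquad x_2''=g_2-n,\qquad n:=F\sin\omega t-\tfrac12 s-\zeta s'. \tag{1}
$$

Here $F=\pi_f>0$ is the force amplitude and $\zeta>0$ is the damping ratio. The friction force $g_i$ equals $\pi_\sigma>0$ in backward motion and $-\Delta\pi_\sigma$ in forward motion, where $0<\Delta<1$. With $c:=\Delta\pi_\sigma$ and $\mu:=(1+\Delta)\pi_\sigma$, this reads

$$
g_i=\mu\chi_i-c,\qquad
\chi_i\in\begin{cases}\{0\},&x_i'>0,\\ [0,1],&x_i'=0,\\ \{1\},&x_i'<0.\end{cases} \tag{2}
$$

The interval at zero velocity is the usual Filippov interpretation of the piecewise constant law of [1]. It allows a segment to stick.

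### B. Exact and predicted speed

A *steady gait* is a solution whose strain and velocities have period $T=2\pi/\omega$.

**Lemma II.1 (Steady gait).** *A steady gait exists, its velocities are unique, and the velocities of every solution converge to them. The gait can be chosen so that $x_2'(t)=x_1'(t+T/2)$ and $g_2(t)=g_1(t+T/2)$.*

The proof, a standard monotonicity argument, is in Appendix A. The long-time average speed $V(\omega)$ of the center of mass is therefore independent of the initial condition. Put $V_*:=\sup_{\omega>0}V(\omega)$, and define

$$
\theta:=\frac{\pi\Delta}{1+\Delta}=\frac{\pi c}{\mu},\qquad
F_0:=\frac{2\mu}{\pi}\sin\theta,\qquad
R_0:=\frac{F-F_0}{2\zeta},\qquad
V_0:=R_0\cos\theta. \tag{3}
$$

The prediction of [1] is that the maximal speed is $V_0$, attained at $\omega=1$. Note that $0<\theta<\pi/2$, that $c<F_0<2c$, and that $2c\cos\theta\le F_0$. When $F>F_0$ we write

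$$
\Lambda:=\frac{F}{F-F_0},\qquad r:=\frac{F_0}{F-F_0}=\Lambda-1.
$$

## III. Crawling at resonance is nearly optimal above the critical force

### A. Harmonic balance without truncation

Regard $v=x_1'$ and $g=g_1=\mu\chi-c$ as functions of the phase $\tau=\omega t+\text{const}$. Let $\langle\cdot\rangle$ denote the mean over a period. Set

$$
Z(\Omega):=2\zeta+i(\Omega-\Omega^{-1}),\qquad
Y_k:=\begin{cases}1/Z(k\omega),&k\text{ odd},\\ 1/(ik\omega),&k\ne0\text{ even},\end{cases}
$$

and abbreviate $Z=Z(\omega)=2\zeta+iX$, where $X=\omega-\omega^{-1}$. Write

$$
v=V-\operatorname{Re}(Ae^{i\tau})+h,\qquad R:=|A|,\qquad \Gamma:=2\langle ge^{-i\tau}\rangle,
$$

where $h$ contains the harmonics $|k|\ge2$. By the symmetry in Lemma II.1, the Fourier coefficients of (1) give

$$
\langle g\rangle=0,\qquad |ZA+\Gamma|=F,\qquad h(\tau)=\langle K(\tau-\cdot)\,g\rangle. \tag{4}
$$

The kernel is

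$$
K(\tau):=\sum_{|k|\ge2}Y_ke^{ik\tau}
=\frac{\pi-\tau-2\sin\tau}{\omega}+\sum_{|k|\ge3\text{ odd}}D_ke^{ik\tau},\qquad 0<\tau<2\pi, \tag{5}
$$

with $D_k:=Y_k-1/(ik\omega)$. Conversely, a pair $(v,g)$ satisfying (2) and (4) gives a steady gait after a time shift.

Define

$$
\omega_c:=\min\Big\{\frac12,\frac{\theta}{4\zeta\tan\theta}\Big\},\qquad
\kappa:=\sup_{\omega\ge\omega_c}\Big(\frac\pi\omega+2\sum_{k\ge3\text{ odd}}|D_k|\Big).
$$

Appendix B shows that $2\pi\le\kappa<\infty$, and that

$$
\kappa\le2\pi+4\qquad\text{whenever }2\zeta\tan\theta\le\theta.
$$

This condition holds, for example, for all $\Delta\le1/2$ and $\zeta\le0.3$. The same appendix shows that, for $\omega\ge\omega_c$,

$$
|h|\le\kappa c,\qquad |\omega\,\partial_\tau h-g|\le\kappa'\langle g^2\rangle^{1/2},\qquad |\partial_\tau h|\le\kappa'\mu, \tag{6}
$$

where $\kappa'$ depends only on $\zeta$ and $\Delta$.

**Lemma III.1 (Exact balance inequalities).** *Choose the phase so that $A=R$, and write $\Gamma=P+iQ$. For $\omega\ge\omega_c$,*

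$$
|V-R\cos\theta|\le\kappa c,\qquad |\Gamma|\le F_0,\qquad R(F_0-P)\le2\kappa c^2. \tag{7}
$$

*For every $\omega>0$,*

$$
V\le\frac{\sin\theta}{\theta}\,\frac{F}{|Z|}. \tag{8}
$$

*Proof.* *Mean friction.* By (4), $\langle\chi\rangle=\theta/\pi$. Hence $\{v<0\}$ has measure at most $2\theta$, and $\{v\le0\}$ has measure at least $2\theta$.

If $V>R\cos\theta+\kappa c$, then $v>0$ on a neighborhood of the arc $\theta\le|\tau|\le\pi$. If $V<R\cos\theta-\kappa c$, then $v<0$ on a neighborhood of $|\tau|\le\theta$. Both cases contradict the measure bounds.

*Fundamental harmonic.* Let $\chi^0$ be the indicator of $|\tau|<\theta$. Averaging $(\chi^0-\chi)(\cos\tau-\cos\theta)\ge0$ gives $P\le F_0$. The same argument applies to every translate of $\chi$, so $|\Gamma|\le F_0$.

By (2), $(\chi-\chi^0)v\le0$. Averaging this inequality gives

$$
\tfrac12R(F_0-P)\le\mu\langle\chi^0h\rangle-\langle gh\rangle\le\kappa c^2,
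$$

because $\langle gh\rangle=\sum_{|k|\ge2}\operatorname{Re}Y_k\,|\hat g_k|^2\ge0$.

*Comparison with the frictionless response.* The convex function $\Phi(w)=cw+\mu\max(-w,0)$ satisfies $-g\in\partial\Phi(v)$. Let $\ell$ be the zero-mean periodic velocity of the first segment in the absence of friction. It is a sinusoid of amplitude $\rho=F/|Z|$. For $w=\ell+\rho\cos\theta$,

$$
\langle g(v-w)\rangle=\sum_{k\neq0}\operatorname{Re}Y_k\,|\hat g_k|^2\ge0.
$$

Convexity now gives $cV\le\langle\Phi(v)\rangle\le\langle\Phi(w)\rangle=c\rho\sin\theta/\theta$. ∎

### B. The matching condition for the exact dynamics

**Theorem III.2 (Matching with explicit error).** *Let $\zeta>0$, $0<\Delta<1$ and $F>F_0$. The exact speed of (1)–(2) satisfies*

$$
V_0-\kappa c\;\le\;V(1)\;\le\;V_*\;\le\;V_0+\kappa c\Lambda. \tag{9}
$$

*If also $V_0\ge4\kappa c$, then every $\omega>0$ with $V(\omega)\ge V(1)$ satisfies*

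$$
|\omega-1|\le|\omega-\omega^{-1}|\le16\,\zeta\Lambda\sqrt{\kappa c/V_0}. \tag{10}
$$

*Proof.* *Resonant forcing.* At $\omega=1$, (4) and (7) give $F\le2\zeta R+F_0$. Thus $R\ge R_0$ and $V(1)\ge V_0-\kappa c$.

*Frequencies above the cutoff.* Let $\omega\ge\omega_c$. From (4), $2\zeta R+P\le F$. If $R>R_0$, then

$$
R-R_0\le\frac{F_0-P}{2\zeta}\le\frac{\kappa c^2}{\zeta R_0}=\frac{2\kappa c^2}{F-F_0}. \tag{11}
$$

In all cases, therefore,

$$
V\le V_0+\kappa c\Big(1+\frac{2c\cos\theta}{F-F_0}\Big)\le V_0+\kappa c\Lambda.
$$

*Frequencies below the cutoff.* For $\omega<\omega_c$,

$$
|Z|\ge\frac{3}{4\omega}\ge\max\Big\{\frac32,\frac{3\zeta\tan\theta}{\theta}\Big\}.
$$

Splitting $F=(F-F_0)+F_0$ in (8) gives $V\le\frac23V_0+\frac43c$. This completes the proof of (9).

*Location of the optimum.* Let $\eta:=\kappa c/V_0\le1/4$, and suppose $V(\omega)\ge V(1)$. Since $V(1)\ge\frac23V_0+\frac13\kappa c$ and $\kappa>4$, the previous step forces $\omega\ge\omega_c$. By (7),

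$$
R\ge(1-2\eta)R_0\ge\frac{R_0}2,\qquad
F_0-P\le\frac{4\kappa c^2}{R_0}=4\eta c\cos\theta\le2\eta F_0.
$$

Hence $2\zeta R+P\ge(1-2\eta)F$. The relations

$$
(2\zeta R+P)^2+(XR+Q)^2=F^2,\qquad P^2+Q^2\le F_0^2
$$

now yield $|XR+Q|\le2F\sqrt\eta$ and $|Q|\le2F_0\sqrt\eta$. Therefore $|X|\le8F\sqrt\eta/R_0=16\zeta\Lambda\sqrt\eta$. ∎

Two features of this result are worth noting.

- With the forces fixed and $\zeta\to0$, the prediction $V_0$ grows like $1/\zeta$ while the error in (9) stays bounded. The interval (10) has width $O(\zeta^{3/2})$, much less than the width $\zeta$ of the resonance peak.
- The error involves the *forward* friction $c$, rather than the larger backward friction $\pi_\sigma$. The theorem therefore applies well to the regime $\Delta\ll1$ considered in [1].

In that regime the error can be computed. It is of order $c$, so the order in (9) is sharp.

**Proposition III.3 (Strong anisotropy).** *Fix $\pi_\sigma$, $F$ and $\zeta$, and let $\Delta\to0$. Then both $V(1)$ and $V_*$ equal $V_0-k_0c+o(c)$, where*

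$$
k_0=\pi+\sum_{k\ge3\text{ odd}}\frac{4\zeta}{4\zeta^2+(k-1/k)^2}.
$$

*Proof.* By (10), it suffices to consider $\omega=1+O(\sqrt c)$. There $R$ is bounded above and away from zero. Since $\theta=O(c)$, (6) and (7) give $v=R(1-\cos\tau)+O(c)$. Thus $\chi$ is supported in an arc $|\tau|\le C\sqrt c$.

Since $\langle g^2\rangle\le\mu c$, (6) gives $\omega\partial_\tau v=g+O(\sqrt c)$ on this arc. Wherever $v<0$ we have $g=\pi_\sigma$, so $v$ is increasing there. By periodicity, $v\ge0$ everywhere.

By (5), $K(0+)\to k_0$ and $K(0-)=K(0+)-2\pi/\omega$. Hence $h(0)\le k_0c+o(c)$. At the right endpoint $\tau_1$ of the support of $\chi$, we have $h(\tau_1)=k_0c+o(c)$. The relations $v(0)\ge0$ and $v(\tau_1)=0$ then give $V=R-k_0c+o(c)$, uniformly in these $\omega$.

Finally, $R\le R_0+O(c^2)$ by (11), $R\ge R_0$ at $\omega=1$, and $R_0=V_0+O(c^2)$. ∎

## IV. The exact optimal frequency

### A. Gaits without sticking

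For large oscillations the friction force is a rectangular wave, and the gait can be solved exactly. Solving for a periodic motion from its switching conditions is the method of Den Hartog [10] and Tsypkin [11]. Here the duration of backward slip is fixed by $\langle g\rangle=0$. Define

$$
B(\omega):=-\frac{2\mu}{\pi\sin\theta}\sum_{k\ge2}\frac{\sin^2k\theta}{k}\operatorname{Im}Y_k,\qquad
E(\omega):=\frac{\mu}{\pi}\sum_{k\ge2}\frac{\sin2k\theta}{k}\operatorname{Re}Y_k.
$$

**Lemma IV.1 (Exact speed).** *Let $\omega\ge\omega_c$ and $C_0:=3\kappa+9\kappa'$. If $R\sin\theta\ge C_0\mu$, then there is $a>0$ with $R^2=a^2+B^2$ and*

$$
|Z(a-iB)+F_0|=F,\qquad V=a\cos\theta-E. \tag{12}
$$

*In particular,*

$$
V=\cos\theta\left[\sqrt{\frac{F^2}{|Z|^2}-\Big(B+\frac{F_0X}{|Z|^2}\Big)^2}-\frac{2\zeta F_0}{|Z|^2}\right]-E. \tag{13}
$$

*Conversely, if $a\sin\theta\ge C_0\mu$ and the first equation in (12) holds, then so does the second.*

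*Proof.* *Two switches per cycle.* Take $A=R$. By (6) and (7), all zeros of $v$ lie in

$$
\mathcal S=\{\tau:|\cos\tau-\cos\theta|\le2\kappa c/R\}.
$$

Since $\theta/\pi\le\frac12\sin\theta$, we have $2\kappa c/R\le\frac13\sin^2\theta$. Thus $|\sin\tau|\ge\frac12\sin\theta$ on $\mathcal S$. The set $\mathcal S$ consists of two arcs, and on each of them $R|\sin\tau|>\kappa'\mu$. Hence $v$ is strictly monotone on each arc and has at most two zeros.

It follows that $\chi$ is the indicator of an arc of length $2\theta$. This arc contains $0$, because $0\notin\mathcal S$ implies $v(0)<0$. Center the phase on the arc. The shift is less than $\pi/2$, so $a:=\operatorname{Re}A>0$.

*Switching conditions.* Now $\hat g_k=\mu\sin(k\theta)/(\pi k)$ for $k\neq0$. Therefore $\Gamma=F_0$ and $h(\pm\theta)=E\pm B\sin\theta$. The conditions $v(\pm\theta)=0$ give $A=a-iB$ and $V=a\cos\theta-E$. Equation (4) gives (12), and solving for $a>0$ gives (13).

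*Converse.* Let $\chi$ be the indicator of $|\tau|<\theta$, define $h$ by (4), and put

$$
v=a(\cos\theta-\cos\tau)+\tilde h,\qquad \tilde h:=h-E-B\sin\tau.
$$

By (6), $|B|\le\frac\pi2\kappa'\mu$. Thus $\tilde h$ vanishes at $\pm\theta$ and has Lipschitz constant at most $(1+\frac\pi2)\kappa'\mu$. On $[-\pi,\pi]$,

$$
|\cos\theta-\cos\tau|\ge\frac{\sin\theta}{\pi}\,\big||\tau|-\theta\big|.
$$

Since $9>\pi(1+\pi/2)$, the function $v$ has the sign of $\cos\theta-\cos\tau$. So (2) and (4) hold, and $v$ is the steady velocity by Lemma II.1. ∎

Setting $B=E=0$ in (13) recovers the describing-function speed.

### B. Uniqueness and location of the optimum

**Theorem IV.2 (Exact optimal frequency).** *For each $M\ge2$ there is $\delta_M>0$ with the following property. Suppose*

$$
F>F_0,\qquad \zeta\le M,\qquad \Lambda\le M,\qquad \Delta\le1-\frac1M,\qquad
\varepsilon:=\frac{\mu}{R_0}\le\delta_M\sin\theta.
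$$

*Then $V$ has exactly one global maximizer $\omega_*$ on $(0,\infty)$. Formula (13) holds on an open interval containing $1$ and $\omega_*$, and*

$$
\omega_*-1=(1+O(\varepsilon))\,\frac{\zeta^2\Lambda}{V_0}V'(1),\qquad
V_*-V(1)=\big(\tfrac12+O(\varepsilon)\big)(\omega_*-1)V'(1). \tag{14}
$$

*The implied constants depend only on $M$. With $B$, $E$ and their derivatives evaluated at $\omega=1$,*

$$
V(1)=\frac{\cos\theta}{2\zeta}\Big(\sqrt{F^2-4\zeta^2B^2}-F_0\Big)-E,\qquad
V'(1)=-\frac{B(F_0+2\zeta^2B')\cos\theta}{\zeta\sqrt{F^2-4\zeta^2B^2}}-E'. \tag{15}
$$

*Proof.* *Reduction to a window.* The quantities $\kappa$, $\kappa'$ and $1/\cos\theta$ are bounded in terms of $M$; see Appendix B. Put $\xi=X/(2\zeta)$ and $J=\{\omega:|\xi|\le\gamma\}$, where $\gamma\le1/(4M)$ will be chosen below. Then $J\subset[3/4,4/3]$.

On $J$ we have $R\ge(F-F_0)/|Z|\ge R_0/2$. For small $\delta_M$, Lemma IV.1 therefore applies throughout $J$. Evaluating (13) and its derivative at $1$ gives (15). Also $\kappa c/V_0=O(\varepsilon)$. By (10), every $\omega$ with $V(\omega)\ge V(1)$ lies in the interior of $J$ once $\delta_M$ is small.

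*Size of the higher harmonics.* On $J$, $Y_k$ and its first two $\omega$-derivatives are $O(1/k)$ for $k\ge2$. Moreover,

$$
\sum_{k\ge1}\frac{\sin^2k\theta}{k^2}=\frac{\theta(\pi-\theta)}2. \tag{16}
$$

Hence $B$ and $E$ are $O(\mu)$ in $C^2(J)$, uniformly in $\theta$. It follows that $\beta:=B/R_0$ and $e:=E/V_0$ are $O(\varepsilon)$ in $C^2$ as functions of $\xi$.

*Strict concavity.* By (13), $W:=V/V_0$ equals $\Psi(\xi,\beta(\xi))-e(\xi)$, where

$$
\Psi(\xi,\beta)=\sqrt{\frac{\Lambda^2}{1+\xi^2}-\Big(\beta+\frac{r\xi}{1+\xi^2}\Big)^2}-\frac r{1+\xi^2}.
$$

This function is smooth near the origin, uniformly for $1\le\Lambda\le M$. Since $\Lambda-r=1$, we have $\Psi(\xi,0)=1-\xi^2/(2\Lambda)+O(\xi^4)$. Consequently,

$$
W_\xi(0)=O(\varepsilon),\qquad W_{\xi\xi}=-\Lambda^{-1}+O(|\xi|+\varepsilon).
$$

Choose $\gamma$, and then $\delta_M$, so that $W_{\xi\xi}\le-1/(2\Lambda)$ on $J$. Then $W$ has a unique maximizer $\xi_*$ there. By the first step it is interior and global.

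*Offset.* Concavity gives $\xi_*=O(\varepsilon)$. Thus $W_{\xi\xi}=-(1+O(\varepsilon))/\Lambda$ between $0$ and $\xi_*$. Integrating gives

$$
\xi_*=(1+O(\varepsilon))\Lambda W_\xi(0),\qquad
W(\xi_*)-W(0)=\big(\tfrac12+O(\varepsilon)\big)\xi_*W_\xi(0).
$$

Since $W_\xi(0)=\zeta V'(1)/V_0$ and $\omega_*-1=(1+O(\varepsilon))\zeta\xi_*$, this is (14). ∎

### C. The optimum can lie on either side of resonance

Define the positive constant

$$
b:=\frac1{\sin^2\theta}\Bigg(\sum_{k\ge2\text{ even}}\frac{\sin^2k\theta}{k^2}+\sum_{k\ge3\text{ odd}}\frac{\sin^2k\theta}{k^2-1}\Bigg).
$$

**Corollary IV.3 (Detuning).**

*(a) Fix $\pi_\sigma$, $\Delta$ and $F>F_0$. As $\zeta\to0$,*

$$
\omega_*=1-2b\Big(\frac{F_0}{F-F_0}\Big)^2\zeta^2+O(\zeta^3),\qquad V_*=V_0+O(\zeta).
$$

*(b) Fix $\zeta$ and $F$. For each sufficiently small $\Delta$, we have $\omega_*>1$ for all sufficiently small $\pi_\sigma$.*

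*(c) Let $F=2F_0$ and $\zeta=\delta\sin^2\theta$, with $\delta>0$ small and fixed. As $\Delta\to0$,*

$$
1-\omega_*\sim\pi\sqrt\delta\,\zeta^{3/2}.
$$

*Along this family, (10) is attained up to a constant factor.*

*Proof.* *Parts (a) and (c).* In both cases $r$ is fixed and $\varepsilon=\pi r\zeta/\sin\theta\to0$. The hypotheses of Theorem IV.2 eventually hold.

At $\omega=1$ we have $B=bF_0(1+O(\zeta^2))$ and $B'=O(\mu)$. For $k\ge2$, both $\operatorname{Re}Y_k$ and its $\omega$-derivative are $O(\zeta/k^2)$. Thus $E$ and $E'$ are $O(\zeta F_0)$. By (15) and (14),

$$
V'(1)=-(1+O(\varepsilon))\frac{bF_0^2\cos\theta}{\zeta F},\qquad
1-\omega_*=(1+O(\varepsilon))\,2br^2\zeta^2.
$$

In (a), the same formulas give $V(1)-V_0=O(\zeta)$ and $V_*-V(1)=O(\zeta)$. In (c), (16) gives $b\sim\pi/(2\theta)$, and the right side of (10) is $O(\zeta^{3/2})$.

*Part (b).* Theorem IV.2 applies as $\mu\to0$. By (15),

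$$
V'(1)=\frac\mu\pi\sum_{k\ge3\text{ odd}}d_k\frac{\sin2k\theta}{k}+O(\mu^2),\qquad
d_k:=-\partial_\omega\operatorname{Re}Y_k\big|_{\omega=1}.
$$

Each $d_k$ is positive, and $d_k=O(k^{-2})$. By dominated convergence, the sum divided by $2\theta$ tends to $\sum d_k>0$ as $\theta\to0$. Now apply (14). ∎

## V. Resonance can be far from optimal

For $F\le F_0$, the formula of [1] predicts no positive speed. The exact crawler behaves quite differently at the critical force and near the true onset of motion.

**Theorem V.1 (Failure of matching).** *Fix $\pi_\sigma$ and $\Delta$.*

*(a) If $F=F_0$, then as $\zeta\to0$,*

$$
V(1)=O(1),\qquad V_*\sim F_0\cos\theta\,\Big(\frac{b^2}{4\zeta}\Big)^{1/3}.
$$

*For fixed $F<F_0$, $V_*$ stays bounded as $\zeta\to0$.*

*(b) Fix $\zeta>0$. If $F\le c$, then $V\equiv0$. As $d:=F-c\downarrow0$,*

$$
V(1)=O(d^2),\qquad V_*\asymp d^{3/2},
$$

*and every $\omega$ with $V(\omega)\ge V_*/2$ satisfies $\omega\asymp\sqrt d$.*

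Here $\asymp$ denotes two-sided bounds with positive constants independent of $d$.

*Proof.* *An identity.* For small $\zeta$ we have $\omega_c=1/2$. The constants $\kappa$ and $\kappa'$ are then bounded, and so are $B$ and $E$ on $\omega\ge1/2$. With $R^2=a^2+B^2$, multiplication by the unit number $(a+iB)/R$ gives

$$
|Z(a-iB)+F_0|^2=\Big(2\zeta R+\frac{F_0a}{R}\Big)^2+\Big(XR+\frac{F_0B}{R}\Big)^2. \tag{17}
$$

*Upper bounds in (a).* Fix $F\le F_0$, and consider a sequence of pairs $(\zeta,\omega)$ with $\zeta\to0$ and $V\to\infty$. By (8), eventually $\omega\ge1/2$. By (7), $R\to\infty$. Thus Lemma IV.1 applies and $a/R\to1$.

Equations (12) and (17) give $F\ge F_0a/R$, which forces $F=F_0$. Also $\omega\ne1$ eventually, since at $\omega=1$ equation (12) gives $F\ge2\zeta a+F_0$. This proves both boundedness claims.

The second term in (17) is bounded. Hence $X\to0$ and $B\to bF_0$. The first term gives

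$$
2\zeta R\le F_0\Big(1-\frac aR\Big)=\frac{F_0B^2}{R(R+a)}.
$$

Therefore $\limsup\zeta^{1/3}V_*\le\lambda_*\cos\theta$, where $\lambda_*:=F_0(b^2/4)^{1/3}$.

*Lower bound in (a).* Let $F=F_0$, fix $0<\lambda<\lambda_*$, and put $a=\lambda\zeta^{-1/3}$. For small $\zeta$, the second bracket in (17) is positive at $\omega=1$ and negative at $\omega=3/4$. Choose a zero between them. Such zeros tend to $1$ as $\zeta\to0$. At the chosen frequency the first bracket equals

$$
F_0+\zeta^{2/3}\Big(2\lambda-\frac{b^2F_0^3}{2\lambda^2}+o(1)\Big)<F_0.
$$

Keep $\omega$ fixed and increase $a$ until (17) equals $F_0^2$. The converse in Lemma IV.1 gives $V(\omega)\ge\lambda\zeta^{-1/3}\cos\theta-O(1)$. Now let $\lambda\uparrow\lambda_*$.

*Part (b).* If $F\le c$, rest at zero strain satisfies (1)–(2), so $V\equiv0$. For small $d>0$, Appendix C constructs the steady gait and proves

$$
V(\omega)\le C\min\{d\omega,\;d^2/\omega\}\quad\text{for all }\omega>0,\qquad
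V\big(\sqrt{d/F}\big)\ge d^{3/2}/C. \tag{18}
$$

The remaining claims follow directly. ∎

Thus, as $\zeta\to0$, the ratio $V(1)/V_*$ tends to $1$ for every fixed $F>F_0$, and to $0$ at $F=F_0$.

## VI. Multi-segmented crawlers

Let $L$ be the Laplacian of the path with $N\ge2$ vertices. A uniform chain under sinusoidal internal actuation obeys

$$
x''=g-\tfrac12Lx-\zeta Lx'+\operatorname{Re}(fe^{i\omega t}),\qquad f\in\mathbb C^N,\quad\sum_m f_m=0, \tag{19}
$$

with friction (2) on each segment. The amplitudes and phases of the actuators are arbitrary. Appendix A covers (19), so $V$ and $V_*$ are defined as before. For $1\le j<N$, the natural frequencies and modes are

$$
\omega_j=\sqrt2\sin\frac{j\pi}{2N},\qquad \varphi_j(m)=\sqrt2\cos\frac{(2m-1)j\pi}{2N}.
$$

In this section $\langle\cdot\rangle$ averages over both phase and segments.

Assume $\Delta<1/2$, so that $c/\mu<1/3$. If $j/N$ has reduced denominator $N'$, then $\varphi_j$ has zeros only when $N'$ is odd, and they occupy a fraction $1/N'\le1/3$ of the segments. Consequently there is a unique $a_j>0$ for which $\{(m,\tau):\varphi_j(m)\cos\tau>a_j\}$ has relative measure $c/\mu$. Define

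$$
F_j:=|\langle f\varphi_j\rangle|,\qquad
G_j:=\frac{2\mu}{\pi N}\sum_m\sqrt{(\varphi_j(m)^2-a_j^2)_+},\qquad
U_j:=\frac{a_j(F_j-G_j)}{2\omega_j^2}.
$$

For $N=2$, these definitions give $a_1=\cos\theta$, $G_1=F_0$ and $U_1/\zeta=V_0$.

**Theorem VI.1 (Optimal mode).** *Fix $N$, $f$, $\pi_\sigma$ and $0<\Delta<1/2$. Suppose $U:=\max_jU_j>0$. As $\zeta\to0$,*

$$
V_*=U/\zeta+O(1),
$$

*and $V(\omega_j)=U/\zeta+O(1)$ for every $j$ with $U_j=U$. Any frequency whose speed is within a fixed constant of $V_*$ lies within $O(\zeta^{3/2})$ of one of these $\omega_j$.*

*Proof.* *No internal resonance.* Each number $2\omega_j^2=2-2\cos(j\pi/N)$ is an algebraic integer whose conjugates all lie in $(0,4)$. Suppose $\omega_l=k\omega_j$ for an integer $k\ge2$. Then all conjugates of $2\omega_j^2$ lie in $(0,1)$. This is impossible, because their product is an integer.

*Away from the natural frequencies.* Mode $j$ has impedance

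$$
Z_j(\Omega)=2\zeta\omega_j^2+i(\Omega-\omega_j^2/\Omega),
$$

and the translation mode has impedance $i\Omega$. All have nonnegative real part. The convexity argument for (8), applied with $w=\ell$, gives

$$
cV\le\langle\Phi(\ell)\rangle\le C\max_{1\le j<N}|Z_j(\omega)|^{-1}.
$$

Thus $V=O(1)$ outside fixed small neighborhoods of the $\omega_j$.

*Near a natural frequency.* Let $\omega$ lie in a small neighborhood of $\omega_j$. By the first step, every mode has admittance $O(1/|k|)$ at harmonic $k\neq0$, uniformly in $\zeta$, except for the fundamental harmonic of mode $j$. Friction is bounded, so Cauchy–Schwarz gives, after a phase shift,

$$
x'=V-R\varphi_j\cos\tau+h,\qquad R\ge0,\qquad |h|\le C.
$$

Moreover $|Z_j(\omega)R+\Gamma|=F_j$, where $\Gamma=2\langle g\varphi_je^{-i\tau}\rangle=P+iQ$.

Let $\chi^0$ be the indicator of $\varphi_j\cos\tau>a_j$. Then $\langle\chi^0\rangle=\langle\chi\rangle=c/\mu$ and $2\mu\langle\chi^0\varphi_j\cos\tau\rangle=G_j$. The proof of (7), with $\varphi_j\cos\tau$ and $a_j$ in place of $\cos\tau$ and $\cos\theta$, gives

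$$
|V-a_jR|\le C,\qquad |\Gamma|\le G_j,\qquad
R(G_j-P)\le2\mu\langle(\chi^0-\chi)h\rangle\le4cC.
$$

*Optimization.* At $\omega=\omega_j$ we have $2\zeta\omega_j^2R\ge F_j-G_j$. Hence $V(\omega_j)\ge U_j/\zeta-C$.

Conversely, suppose $V(\omega)\ge U/\zeta-O(1)$. Then $\omega$ is near some $\omega_j$, and $1/R=O(\zeta)$. Thus $P=G_j-O(\zeta)$. The inequality $2\zeta\omega_j^2R+P\le F_j$ gives $V\le U_j/\zeta+O(1)$. For small $\zeta$ this forces $U_j=U$ and

$$
2\zeta\omega_j^2R+P=F_j-O(\zeta).
$$

Both $Q$ and $R\operatorname{Im}Z_j+Q$ are therefore $O(\sqrt\zeta)$. It follows that $\omega-\omega_j^2/\omega=O(\zeta^{3/2})$. ∎

This result also identifies a best actuation pattern at leading order. Suppose link $m$ has complex force amplitude $e_m$ with $|e_m|\le F$. Then

$$
F_j=\frac1N\Big|\sum_{m=1}^{N-1}e_m\big(\varphi_j(m)-\varphi_j(m+1)\big)\Big|.
$$

This is largest when $e_m=F\operatorname{sign}(\varphi_j(m)-\varphi_j(m+1))$. A standing pattern therefore maximizes $U$, and the phase lags of a traveling wave cannot increase it.

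## VII. Conclusion

We have determined in what sense the matching condition of [1] holds for the exact dry-friction crawler. Above the critical force, the predicted maximal speed is correct up to an explicit error. When friction is also small compared with the oscillation, the optimal frequency is unique and has a computable offset of either sign. At the critical force with vanishing damping, and near the onset of motion, resonance loses an unbounded factor in speed. For lightly damped chains satisfying the hypotheses of Theorem VI.1, the same inequalities select the optimal mode.

We have not proved uniqueness of the optimal frequency for gaits that stick, nor located it throughout $c<F<F_0$. The threshold $\delta_M$ has not been evaluated numerically. All results concern sinusoidal forcing and the friction law (2).

## Appendix

### A. Proof of Lemma II.1

We treat (19), which contains (1). The energy comparison below is the one used in [8] for strongly monotone friction. We need two standard facts.

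- An evolution governed by a maximal monotone operator on Euclidean space, with smooth forcing, has a unique locally Lipschitz solution from each point of the domain. The distance between two solutions is nonincreasing [12].
- A nonexpansive map of Euclidean space with a bounded orbit has a fixed point [13].

*Existence.* Let $y$ be the zero-mean part of $x$, and let $v=x'$. In the squared norm $|v|^2+\frac12y^\top Ly$, the dynamics are maximal monotone. Differences of solutions satisfy

$$
\frac d{dt}\Big(|\delta v|^2+\tfrac12\delta y^\top L\,\delta y\Big)\le-2\zeta\,\delta v^\top L\,\delta v. \tag{20}
$$

The shape modes are damped oscillators with bounded forcing, so $y$ and $y'$ are bounded. The center of mass has acceleration $-c$ when its velocity exceeds $\max_m|y_m'|$. It has acceleration $\mu-c>0$ when its velocity is below $-\max_m|y_m'|$. Hence all orbits are bounded, and the period map has a fixed point.

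*Convergence and uniqueness.* Take any solution and any limit point of its states at the times $kT$. The solution starting at that point stays at constant distance from the periodic one. By (20), their velocities differ by $w(t)\mathbf 1$. Their shape difference is then constant, and hence so is $w$.

Suppose $w\neq0$. Both solutions are then steady gaits. Label their velocities $v$ and $v+w\mathbf 1$, with $w>0$. Their total friction forces agree, so by monotonicity their friction forces agree on every segment almost everywhere.

The mean of $\chi$ over time and segments is $c/\mu\in(0,1)$. Thus some $v_m$ takes a value at most $-w$, and some $v_m$ takes a value at least $0$. The ranges of the $v_m$ are intervals containing their common mean, so their union is an interval. Some $v_m$ therefore lies in $(-w,0)$ on an open time interval. There the two friction forces differ, a contradiction.

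Hence $w=0$. Convergence of the velocities follows by continuous dependence, and it implies uniqueness.

*Symmetry.* For (1), exchanging the segments and shifting time by $T/2$ preserves the equations. By uniqueness it preserves the steady velocities. Averaging the strain and friction with their images gives a symmetric gait, because the sets in (2) are convex. ∎

### B. Estimates for the higher harmonics

For odd $k\ge3$ and $\Omega=k\omega$,

$$
|D_k|\le\frac{2\zeta+1/\Omega}{\Omega^2-1}\quad(\Omega>1),\qquad
|D_k|\le\frac1{2\zeta}+\frac1\Omega\quad(\Omega>0). \tag{21}
$$

Use the first bound for $\Omega\ge3/2$ and the second otherwise. Then $\sum|D_k|$ and $\sum|k\omega D_k|^2$ are bounded uniformly for $\omega\ge\omega_c$. In particular $\kappa<\infty$, and $\kappa\ge\pi/\omega_c\ge2\pi$.

If $2\zeta\tan\theta\le\theta$, then $\omega_c=1/2$ and $\zeta\le1/2$. Summing two telescoping series gives

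$$
\kappa\le2\pi+16\sum_{k\ge3\text{ odd}}\frac{\zeta+1/k}{k^2-4}
=2\pi+\frac{16\zeta+4}{3}\le2\pi+4.
$$

By (5), $|K|\le\kappa$. Since $K$ has zero mean, $h$ is its convolution with the nonnegative function $\mu\chi$, whose mean is $c$. This gives $|h|\le\kappa c$. Also,

$$
\omega\,\partial_\tau h=g-\operatorname{Re}(\Gamma e^{i\tau})+\sum_{|k|\ge3\text{ odd}}ik\omega D_k\hat g_ke^{ik\tau}.
$$

Cauchy–Schwarz and $|g|\le\mu$ give the other two bounds in (6). These estimates use only $0\le\chi\le1$ and $\langle g\rangle=0$.

Finally, $\kappa$ and $\kappa'$ are bounded in terms of $M$ when $\zeta\le M$ and $\Delta\le1-1/M$. If $\omega_c=1/2$, only the first bound in (21) is needed. Otherwise both $\zeta$ and $\omega_c$ are bounded below in terms of $M$.

### C. The gait near the onset of motion

We prove (18). Shift time so that the force is $F\cos\tau$ with $\tau=\omega t$, and work on $|\tau|\le\pi/2$. We seek a motion in which the second segment sticks and the first has velocity $q\ge0$:

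$$
s'=q,\qquad q'=n-c+\nu,\qquad \nu\ge0,\qquad \nu q=0,\qquad n=F\cos\tau-\tfrac12s-\zeta q.
$$

Start from $(s,q)=(-S,0)$ with $S\ge0$. This is again a maximal monotone evolution. Its solution is unique, and its final strain $s_f(S)$ is continuous in $S$. Put $p:=d+S/2$ and $\tau_1:=\sqrt{3p/F}$.

*Duration of slip.* On this interval $1-\cos\tau\ge\tau^2/3$. While $q>0$, therefore, $q'\le p(1-\tau^2/\tau_1^2)$. Integrating from the last zero of $q$ shows that $q=0$ outside $-\tau_1<\tau<2\tau_1$, and that $q\le4p\tau_1/(3\omega)$. For small $p$ the motion ends at rest, and

$$
s_f(S)+S\le\frac{12p^2}{F\omega^2}. \tag{22}
$$

*Closing the cycle.* The function $H=\frac12q^2+\frac14(s-2d)^2$ starts at $p^2$ and satisfies $H'\le-\zeta q^2$. Suppose $s$ reaches $2d$, first doing so with speed $q_e$. Since $q'\le p$, the integral of $q^2$ up to that time is at least $q_e^3/(3p)$. Hence

$$
\frac{q_e^2}2+\frac{\zeta q_e^3}{3p}\le p^2.
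$$

It follows that $q_e\le\sqrt2\,\lambda p$, where $\lambda\in(0,1)$ solves $\lambda^2+\frac{2\sqrt2}3\zeta\lambda^3=1$. As $H$ is nonincreasing,

$$
s_f(S)\le2d+\lambda(S+2d).
$$

This also holds if $s$ never reaches $2d$. For $S_1:=2d(1+\lambda)/(1-\lambda)$ we get $s_f(S_1)\le S_1$, while $s_f(0)\ge0$. So $s_f(S)=S$ for some $S\in[0,S_1]$.

*Admissibility.* Along this motion, $s$ and $q$ are $O(d)$ uniformly in $\omega$. Hence $-Cd\le n\le c+Cd$. Take $g_1=\nu-c$ and $g_2=n$. We have $g_1=-c$ where $q>0$, and $g_1=-n\ge-c$ almost everywhere where $q=0$. Since $\mu-c>c$, both forces satisfy (2) for small $d$.

Exchanging the segments in the next half-period gives a steady gait with $V=S\omega/\pi$. The bounds $S\le S_1$ and (22) prove the first part of (18).

*Lower bound.* Take $\omega=\sqrt{d/F}$. Then $F\cos\omega t-c\ge d/2$ for $|t|\le1$. If $S\le d/2$, it follows that $q'+\zeta q\ge d/4$ on this interval. Hence

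$$
2S\ge\int_0^1q\,dt\ge\frac{d(1-e^{-\zeta})}{4\zeta}.
$$

In either case $S\ge d/C$, which proves the second part of (18). ∎
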